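# A Direct Counting Proof of the Feasibility Theorem for Proximity Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Tao and Xiao proved that a table of $n$ tuples with one numerical sensitive attribute has an $(e_1,e_2,m)$-anonymous generalization, for $e_1,e_2\ge 0$ and an integer $m\ge 1$, exactly when $m\le\lfloor n/g\rfloor$. Here $g$ is the size of a largest covering set. We give a proof in two short paragraphs that uses no lemma. The simplification is in the necessity direction, where a single count of one fixed set replaces the analysis of how covering sets behave under unions. For sufficiency we keep the original round-robin partition. The proof also applies to private neighborhoods whose two endpoints are non-decreasing functions of the sensitive value.

**General Terms:** Theory

**Keywords:** Proximity Privacy, $(\varepsilon,m)$-anonymity, Double Counting

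## 1. INTRODUCTION

Suppose that a clinic wishes to release the bills in Table 1a. It divides the patients into groups, so that an observer can find a patient's group but cannot tell which bill in the group is that patient's. Distinct amounts are not enough for privacy: the group $\{20,24,28\}$ reveals that each of its members paid about 24.

| Tuple | $t_1$ | $t_2$ | $t_3$ | $t_4$ | $t_5$ | $t_6$ | $t_7$ |
|---|---|---|---|---|---|---|---|
| (a) Bill | 10 | 20 | 24 | 28 | 40 | 45 | 60 |
| (b) Group | 1 | 2 | 3 | 1 | 2 | 3 | 1 |

**Table 1: Sensitive values and a grouping**

Li, Tao and Xiao [2] call such a disclosure a *proximity breach*. Their remedy, $(e_1,e_2,m)$-anonymity, asks that for each value $x$ in a group, the interval $[x-e_1,\,x+e_2]$ hold at most a $1/m$ fraction of the group. Table 1b meets this requirement for $e_1=10$, $e_2=5$ and $m=2$.

### 1.1 Motivation: Ruling Out Every Grouping

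Could another grouping reach $m=3$? The main theorem of [2], Theorem 1 there, answers all questions of this kind. Most of its proof is spent on negative answers, which must exclude every possible grouping.

In our example a count suffices. Mark the values 20, 24 and 28. If a group holds $k\ge1$ marked values, the interval of the largest one contains all $k$, so the group needs at least $3k$ members. The groups together would need nine members, and there are only seven. We show that this count works for every table.

### 1.2 Contributions

We prove Theorem 1 of [2] at full strength, allowing repeated values and unequal $e_1,e_2$. The proof dispenses with Lemma 2 of [2], on which the original rests, and with the covering sets of subtables that this lemma concerns. The construction used for sufficiency is that of [2], and we claim no novelty for it.

We then deduce the companion criterion for $e_1$ and $e_2$, which is Theorem 2 of [2]. Finally, we extend the main theorem to neighborhoods with non-decreasing endpoints. This treats relative anonymity without a logarithmic transformation.

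Section 2 fixes the definitions, and Section 3 examines the earlier arguments. Section 4 contains all the proofs. Sections 5 and 6 give related work and conclusions.

## 2. FORMALIZATION

The notions below are those of [2]. Let $T$ be a table of $n\ge1$ tuples. Each tuple $t$ has quasi-identifier (QI) attributes and a real sensitive value $t.S$, which we call its *value*. Different tuples may have equal values.

### 2.1 Anonymous Generalizations

A *generalization* partitions $T$ into non-empty *buckets* and replaces the QI-values in each bucket by common intervals that cover them. Sensitive values are unchanged. Every partition gives a generalization, for instance through bounding intervals. Privacy is assessed bucket by bucket, so only the partition matters.

DEFINITION 1. *Given $e_1,e_2\ge0$, the* **private neighborhood** *of a tuple $t$ is $I(t)=[t.S-e_1,\ t.S+e_2]$. If $t$ lies in bucket $G$, its* **breach risk** *is*

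$$P_{brh}(t)=\frac{|\{u\in G: u.S\in I(t)\}|}{|G|}.$$

DEFINITION 2. *For an integer $m\ge1$, a generalization is* **$(e_1,e_2,m)$-anonymous** *if no tuple has breach risk above $1/m$.*

### 2.2 Covering Sets

DEFINITION 3. *The two* **covering sets** *of a tuple $t$ are*

$$left(t)=\{u\in T: u.S\in I(t),\ u.S\le t.S\},$$

$$right(t)=\{u\in T: u.S\in I(t),\ u.S\ge t.S\}.$$

*The largest size of a covering set, over all tuples, is denoted by $maxsize(T)$.*

Our running example is Table 1a with $e_1=10$ and $e_2=5$. Its largest covering set is $left(t_4)=\{t_2,t_3,t_4\}$, so $maxsize(T)=3$.

## 3. THE EXISTING ARGUMENTS

### 3.1 Merging Buckets

When $e_1=e_2=0$, Definition 2 is the frequency form of $l$-diversity, with $l=m$. That requirement survives the merging of buckets [3]. It is therefore achievable exactly when $T$ satisfies it as a single bucket [6, Section 3].

This reasoning fails for proximity privacy. As shown in [2, Lemma 4], with $e_1=e_2=15$ and $m=2$ the buckets $\{40,60\}$ and $\{50,80\}$ are both acceptable, but their union is not.

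### 3.2 The Original Proof

Li, Tao and Xiao get around this failure with an auxiliary quantity that does behave well under merging. Their proof of necessity has five stages:

1. Define covering sets, and a maximum $maxsize(G)$, inside every subset $G$ of $T$.
2. Prove that $maxsize$ is subadditive on two disjoint subsets.
3. Deduce, by rearranging and separating two cases, that the ratio $maxsize(G)/|G|$ of a union is at most the larger ratio of its two parts. This is their Lemma 2.
4. Iterate the lemma over the partition to find a bucket whose ratio is at least that of $T$.
5. Choose a tuple attaining the maximum in that bucket, and bound its risk from below.

Within stage 2, they take the highest tuple in one part of a left covering set. We borrow that choice, but apply the privacy requirement to the chosen tuple at once. The resulting inequality involves only a bucket's size and its share of one fixed set. Both quantities add exactly over the buckets, so one summation finishes the proof. No maxima inside buckets, comparisons of ratios or iteration are needed.

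## 4. CHARACTERIZATION OF THE ACHIEVABLE PARAMETERS

### 4.1 The Condition on $m$

THEOREM 1 (Li, Tao and Xiao). *Let $e_1,e_2\ge0$, and let $m\ge1$ be an integer. An $(e_1,e_2,m)$-anonymous generalization of $T$ exists if and only if $m\le\lfloor n/maxsize(T)\rfloor$.*

PROOF. Write $g=maxsize(T)$.

*Step 1 (necessity).* Fix an anonymous generalization and a covering set $W$ of size $g$. If a bucket $G$ meets $W$, choose $u\in G\cap W$ of largest value if $W$ is a left covering set, and of smallest value if it is a right one. The values in $W$ differ by at most $e_1$ in the first case and $e_2$ in the second, so $I(u)$ contains every value in $G\cap W$. Hence $P_{brh}(u)\le1/m$ gives

$$|G|\ \ge\ m\,|G\cap W|. \tag{1}$$

This also holds when $G$ misses $W$. Summing over all buckets gives $n\ge mg$, that is, $m\le\lfloor n/g\rfloor$.

*Step 2 (sufficiency).* Sort $T$ by value, breaking ties arbitrarily, and put two tuples in the same bucket when their positions agree modulo $g$. Every bucket has at least $\lfloor n/g\rfloor\ge m$ tuples. Let $t$ lie in bucket $G$. Each covering set of $t$ consists of all tuples with values in some interval, so it occupies at most $g$ consecutive positions. It contains $t$, and hence no other tuple of $G$. Every tuple with value in $I(t)$ belongs to one of these two sets, so $P_{brh}(t)=1/|G|\le1/m$. □

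In the running example, the best $m$ is $\lfloor 7/3\rfloor=2$. Step 1 is the count of Section 1.1, and Step 2 produces Table 1b.

### 4.2 The Condition on $e_1$ and $e_2$

The companion criterion is proved in [2] with a second round-robin construction. It can instead be read off from Theorem 1. List the tuples as $t_1,\dots,t_n$ in non-decreasing order of value.

THEOREM 2 (Li, Tao and Xiao). *Let $e_1,e_2\ge0$, let $m\ge1$ be an integer, and put $h=\lfloor n/m\rfloor$. An $(e_1,e_2,m)$-anonymous generalization of $T$ exists if and only if*

$$\max\{e_1,e_2\}<\min_{1\le i\le n-h}\,(t_{i+h}.S-t_i.S), \tag{2}$$

*where an empty minimum is $+\infty$.*

PROOF. By Theorem 1, no such generalization exists exactly when $m\cdot maxsize(T)>n$, that is, when some covering set has at least $h+1$ tuples. Such a set contains a run $t_i,\dots,t_{i+h}$, whose values differ by at most $\max\{e_1,e_2\}$, so (2) fails. Conversely, if (2) fails, some difference $t_{i+h}.S-t_i.S$ is at most $e_1$ or at most $e_2$. The $h+1$ tuples $t_i,\dots,t_{i+h}$ then lie in $left(t_{i+h})$ or in $right(t_i)$, respectively. □

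For Table 1a and $m=3$, we have $h=2$, and the minimum in (2) is $28-20=8$. Thus $m=3$ is achievable exactly when both $e_1$ and $e_2$ are below 8.

### 4.3 Absolute and Relative Neighborhoods

Absolute $(\varepsilon,m)$-anonymity is the case $e_1=e_2=\varepsilon$. Relative $(\varepsilon,m)$-anonymity, for positive values and $0\le\varepsilon\le1$, uses $I(t)=[(1-\varepsilon)\,t.S,\ (1+\varepsilon)\,t.S]$. Both are instances of the next statement.

THEOREM 3. *Let $a$ and $b$ be non-decreasing functions on the sensitive domain with $a(x)\le x\le b(x)$. Define breach risks and covering sets using $I(t)=[a(t.S),\,b(t.S)]$. For an integer $m\ge1$, a generalization with all risks at most $1/m$ exists if and only if $m\le\lfloor n/maxsize(T)\rfloor$.*

PROOF. The proof of Theorem 1 used $e_1$ and $e_2$ only to show that $v.S\in I(u)$ for all $v\in G\cap W$. If $W=left(t)$, this now follows from

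$$a(u.S)\le a(t.S)\le v.S\le u.S.$$

If $W=right(t)$, it follows from $u.S\le v.S\le b(t.S)\le b(u.S)$. The rest of the proof is unchanged. □

The relative case therefore does not need the logarithmic reduction of [2, Section 4.1]. Theorem 3 also covers $\varepsilon=1$, where that reduction is undefined.

## 5. RELATED WORK

The closest work is [2], which contains the only earlier proof of Theorem 1 known to us. The model, the statements of Theorems 1 and 2, the round-robin partition and the choice of an extreme tuple all come from there. Summing over the parts of a partition is standard double counting. For $e_1=e_2=0$, Step 1 becomes the familiar count behind the eligibility condition for $l$-diversity [3, 6]. Our contribution is to observe that this count remains valid for a covering set, even though merging buckets can destroy anonymity.

Step 2 also has a counterpart in graph theory. Joining two tuples whose values differ by at most $\max\{e_1,e_2\}$ gives a unit interval graph. Chen, Lih and Yan [1, Section 2] color such graphs equitably by reducing positions modulo the clique number, with essentially the justification used in Step 2. Their result does not supply Step 1, because an acceptable bucket need not be an independent set. In the running example, $\{20,24,40,45\}$ is acceptable for $m=2$. Niu, Li and Zhang [4, Lemma 7] pair cyclic coloring with a pigeonhole argument on one clique, for the different requirement that each color class induce a forest.

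Wang and Liu [5] study satisfiability criteria for $(\varepsilon,\delta)$-dissimilarity, a principle aimed at more general notions of proximity. Our proofs invoke no result from any of these papers.

## 6. CONCLUSIONS

The feasibility theorem for $(e_1,e_2,m)$-anonymity rests on two observations. A bucket needs $m$ tuples for each one it takes from a fixed covering set, and the round-robin partition gives no bucket two tuples of the same covering set. Both remain true for neighborhoods with non-decreasing endpoints. Both also use the linear order of the values, so tables with several sensitive attributes would call for a further idea.
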